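# THE COST OF THE EXPONENT IN FULL-NEWTON STEP ALGORITHMS FOR MONOTONE LCP BASED ON $\psi(t)=t^{q/2}$ AND ADAPTIVE BARRIER UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many full-Newton steps along the direction induced by $\psi(t)=t^{q/2}$ are needed for a monotone linear complementarity problem (LCP) of size $n$, when the barrier parameter $\mu$ may be chosen anew at every step. Suppose that the method starts on the central-path and must reduce the duality gap by the factor $\exp(-L)$, $L\ge4$, using only parameters with $\psi(x_iy_i/\mu)\ge 1/K$ for all $i$. For $2\le K\le q^{1/3}/2$, we prove that a largest-step rule needs $\mathcal O((\sqrt{nq/K}+q)L)$ iterations. This gives $\mathcal O((q^{1/3}\sqrt n+q)L)$ for every $q\ge64$. The analysis exploits the overshoot of Newton's method instead of its quadratic convergence. If moreover $q\le\sqrt n/(200\log n)$ and $L\le\sqrt n/5$, we exhibit a problem on which every such choice of parameters needs $\Omega(\sqrt{nq/K}\,L)$ iterations. Finally, for $q\ge40\sqrt{n\log_2(2n)}$ and with no bound imposed on $K$, the least number of iterations is $(q/2+\mathcal O(1))L$ on every problem.

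**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** Monotone LCP, algebraic equivalent transformation, full-Newton step, adaptive update, iteration lower bound.

## 1. INTRODUCTION

The algebraic equivalent transformation (AET) of Darvay [4] is a standard source of search directions for interior-point algorithms (IPAs). One rewrites the centering equation as $\psi(xy/\mu)=\psi(e)$ and then linearizes it. Darvay treated linear optimization (LO) with $\psi(t)=\sqrt t$, and Achache [1] carried this direction over to convex quadratic optimization. Haddou *et al.* [9] considered a class of concave functions for monotone LCP. Illés *et al.* [10] analyzed a wider class for $P_*(\kappa)$-LCP, and Lee and Yun [13] recently obtained infeasible IPAs for that class. In these analyses $\psi$ is fixed, and a Newton step contracts a proximity measure.

Kheirfam and Nasrollahi [11] studied the family $\psi(t)=t^{q/2}$ for LO. It contains

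- Darvay's direction, for $q=1$;
- the classical direction, for $q=2$;
- the direction used by Grimes and Achache [8] for monotone LCP, for $q=5$.

As recalled in [8], the algorithm of [11] multiplies $\mu$ by a constant $1-\theta$, with $\theta$ of order $q^{-3}n^{-1/2}$. Reducing the gap by the factor $\exp(-L)$ then takes of order $q^3\sqrt n\,L$ iterations. Grimes and Achache infer that large exponents are slow. They replace the value $\theta=1/(704\sqrt n)$ for $q=5$ by $1/(35\sqrt{2n})$, and they experiment with much larger values.

Their discussion raises a question about the direction itself. *If we keep the direction and the full steps, but may choose every barrier parameter freely, how much does the exponent cost?*

In this paper we call a sequence of strictly feasible full-Newton steps a *run*. A run has *width* $K$ if $\psi(xy/\mu)\ge e/K$ at the start of each step. For runs that start on the central-path and for $L\ge 4$, we obtain the following answers.

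- If $2\le K\le q^{1/3}/2$, a largest-step rule produces a run of width $K$ with $\mathcal O((\sqrt{nq/K}+q)L)$ steps. Thus $\mathcal O((q^{1/3}\sqrt n+q)L)$ steps suffice for all $q\ge64$ (Theorem 4.1).
- If also $q\le\sqrt n/(200\log n)$ and $L\le\sqrt n/5$, this is optimal in the worst case among all runs of width $K$, up to an absolute constant (Corollary 5.1). In the same range, a constant update of width $K$ can need $\Omega(\sqrt{nq/\log K}\,L)$ steps (Proposition 5.1). So the gain by the factor $\sqrt K$ cannot come from a better constant $\theta$.
- If $q\ge40\sqrt{n\log_2(2n)}$, an explicit formula for $\mu$ gives a run with at most $\lceil(q/2+55)L\rceil$ steps, while no run has fewer than $(q/2-1)L$ (Theorem 6.1).

These results concern the dependence on $q$. They do not improve the classical $\mathcal O(\sqrt n\,L)$ bound for $q=2$.

The first result rests on the following mechanism. If a product $x_iy_i$ falls low enough to shorten an update, the next Newton step throws it far above its target. This overshoot protects the index $i$ for many iterations. Meanwhile the set of indices able to shorten an update changes slowly. Hence only a fraction of the updates can be shortened.

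Several ingredients have precedents. Largest-step rules are due to McShane [16] and Gonzaga [7]; see also [18]. Their worst-case guarantees are of the same order as those for constant updates. Charging short steps to the coordinates responsible for them is an idea from the flow algorithms [3, 15], which modify those coordinates explicitly. Lower bounds built from many repeated constraints appear in [5, 17]. The potential argument of Section 6 is of the type used for the balancing games in [6, 14]. The direction there, like that of Ai and Zhang [2], raises the small products strongly and lowers the others gently.

Section 2 states the problem, and Section 3 describes the directions and the algorithm. Section 4 proves the iteration bound, Section 5 gives the lower bounds, and Section 6 treats very large exponents. Section 7 contains concluding remarks.

### NOTATIONS

Products, quotients, powers, absolute values and inequalities of vectors are componentwise, and $e$ is the all-one vector. We write $[z]^+=\max\{z,0\}$ and $[z]^-=\max\{-z,0\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. A subscript $+$ marks a quantity after one step. The symbol $\log$ denotes the natural logarithm. All constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. Throughout, $n\ge2$, the exponent $q>2$ is real, and
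$$p:=q/2,\qquad \psi(t)=t^p .$$

## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Let $h\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The monotone LCP asks for $(x,y)$ with
$$y=Mx+h,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$
A pair is *strictly feasible* if $y=Mx+h$ and $x,y>0$. We assume that such a pair exists. Then, for each $\mu>0$, exactly one strictly feasible pair satisfies $xy=\mu e$ [12]. It is called the $\mu$-center, and the centers form the central-path.

Fix a strictly feasible pair and put $w:=xy$. For $r\in\mathbb R^n$, consider the system
$$\Delta y=M\Delta x,\qquad \frac{\Delta x}{x}+\frac{\Delta y}{y}=r. \tag{2}$$
It has a unique solution, because $M+\operatorname{diag}(y/x)$ is positive definite. We write
$$\xi:=\frac{\Delta x}{x},\qquad \eta:=\frac{\Delta y}{y},\qquad Cr:=\xi-\eta,\qquad \omega:=\max\{\|\xi\|_\infty,\|\eta\|_\infty\}.$$
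Here $C$ is a linear map that depends on $(x,y)$. Since $w^T(\xi\eta)=\Delta x^TM\Delta x$, we have
$$4\xi\eta=r^2-(Cr)^2,\qquad w^T(\xi\eta)\ge0,\qquad w^T(Cr)^2\le w^Tr^2. \tag{3}$$

## 3. THE POWER SEARCH DIRECTIONS FOR LCP

Linearizing $\psi(xy/\mu)=\psi(e)$ gives system (2) with
$$r=\frac1p\left(\left(\frac{\mu e}{w}\right)^p-e\right). \tag{4}$$
The full-Newton step $(x_+,y_+)=(x+\Delta x,\,y+\Delta y)$ satisfies
$$w_+=w(e+\xi)(e+\eta)=w(e+r+\xi\eta). \tag{5}$$

**Definition 3.1.** A *run* with $N$ steps is a sequence of strictly feasible pairs $(x^k,y^k)$, $0\le k\le N$, in which $(x^{k+1},y^{k+1})$ arises from $(x^k,y^k)$ by a full-Newton step with some parameter $\mu_k>0$. It has *width* $K$ if
$$\psi(x^ky^k/\mu_k)\ge e/K\qquad\text{for all }k<N .$$

The parameters need not decrease, and they may depend on the problem in any way. The width condition is one-sided. For comparison, put $v=\sqrt{xy/\mu}$. If the proximity measure $\|v^{1-q}-v\|$, used in [8] with $q=5$, is at most $\tau$ at the start of every step, then the run has width $(1+\tau)^{q/(q-1)}$.

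The first lemma limits the progress of any step.

**Lemma 3.1.** *A full-Newton step satisfies $x_+^Ty_+\ge\max\{(1-1/p)\,x^Ty,\ n\mu\}$. Consequently, a run that reduces the gap by the factor $\exp(-L)$ has at least $(p-1)L$ steps.*

*Proof.* By (3) and (5), $x_+^Ty_+\ge w^T(e+r)$. The vector $w(e+r)=(1-\frac1p)w+\frac1p\mu^pw^{1-p}$ is at least $(1-\frac1p)w$. It is also at least $\mu e$, by the weighted arithmetic-geometric mean inequality. Finally, $-\log(1-1/p)\le1/(p-1)$. $\square$

### 3.1. The algorithm

In this subsection and in Section 4 we assume
$$2\le K\le \tfrac12q^{1/3},\qquad\text{that is,}\qquad K\ge2,\quad p\ge4K^3. \tag{6}$$
The algorithm keeps a reference value $\nu>0$. Put
$$t:=\frac{xy}{\nu},\qquad z:=p(t-e),\qquad \ell:=p\,(1-K^{-1/p}).$$
The neighborhood $\mathcal N(K,\nu)$ consists of the strictly feasible pairs with
$$-\ell e\le z\le Ke,\qquad \|[z]^-\|_1\le\frac K{50},\qquad \|[z]^+\|_1\le\frac{K^3}{25}. \tag{7}$$
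It contains the $\nu$-center. The inequality $z\ge-\ell e$ is equivalent to $\psi(t)\ge e/K$. This is the only condition that the algorithm enforces.

> **Input:** an accuracy $\epsilon>0$; a width $K$ satisfying (6); $\nu_0>0$ and $(x^0,y^0)\in\mathcal N(K,\nu_0)$.
>
> Set $\bar\theta:=\frac1{10}\min\{\sqrt{K/(pn)},\,1/p\}$ and $(x,y,\nu):=(x^0,y^0,\nu_0)$.
>
> **while** $x^Ty>\epsilon$ **do**
>
> 1. Find the largest $\theta\in[0,\bar\theta]$ for which the full-Newton step with $\mu=(1-p\theta)^{1/p}\nu$ satisfies $x_+y_+\ge K^{-1/p}(1-\theta)\nu e$.
> 2. Set $(x,y,\nu):=(x_+,y_+,(1-\theta)\nu)$.
>
> **end while**

FIGURE 1. Algorithm 3.1, a largest-step full-Newton IPA.

For this value of $\mu$, formula (4) becomes
$$r=(1-p\theta)r^0-\theta e,\qquad r^0:=\frac{t^{-p}-e}{p}. \tag{8}$$
Thus the direction is affine in $\theta$, and the test in the algorithm consists of $n$ quadratic inequalities in $\theta$. An iteration needs one factorization, with two right-hand sides.

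## 4. ANALYSIS OF THE ALGORITHM

We first show that the algorithm stays in the neighborhood, and then that most iterations use $\theta=\bar\theta$.

By (6), we have $p\ge32$, $\bar\theta\le1/320$ and $2/3\le\ell\le\log K$. On $\mathcal N(K,\nu)$ it follows that
$$0.97e\le t\le\tfrac{17}{16}e,\qquad \|C\|\le1.05, \tag{9}$$
where the bound on $C$ comes from (3).

For $\theta\in[0,\bar\theta]$, define $z_+$ using $\nu_+=(1-\theta)\nu$. Then (5) and (8) give the basic recursion
$$z_+=z+\lambda\varphi(t)+E, \tag{10}$$
where
$$\varphi(t):=t^{1-p}-t,\qquad \lambda:=\frac{1-p\theta}{1-\theta}\in[0.9,1],\qquad E:=\frac{p\,t\xi\eta}{1-\theta}.$$
By (3) and (9),
$$-0.27p\,(Cr)^2\le E\le0.27p\,r^2,\qquad \|[E]^\pm\|_1\le0.27p\,\|r\|^2. \tag{11}$$

The next lemma describes one component of (10) without the term $E$.

**Lemma 4.1.** *Let $z\in[-\ell,K]$, $t=1+z/p$, $\lambda\in[0.9,1]$ and $\hat z=z+\lambda\varphi(t)$. Then $\hat z\ge(1-\lambda)z$. Moreover,*

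(i) *if $z\ge0$, then $\hat z\le(1-\frac1{2K})z$ and $(t^{-p}-1)^2\le z$;*

(ii) *if $z\le0$, then $\hat z\le(K-1)\min\{1,|z|\}$ and $(t^{-p}-1)^2\le K^2|z|$.*

*Proof.* The convexity of $t^{1-p}$ gives $\varphi(t)\ge-z$, and hence the first claim. We also use Bernoulli's inequality $t^p\ge1+z$.

If $z\ge0$, then
$$\frac z{1+K}\le1-t^{-p}\le-\varphi(t)\le z .$$
Since $\lambda/(1+K)\ge1/(2K)$ and $1-t^{-p}\le1$, part (i) follows.

If $z\le0$, then $t^{-p}\le K$, and so
$$0\le\varphi(t)\le t^{-p}-1=t^{-p}(1-t^p)\le\min\{K-1,\ K|z|\}.$$
This gives part (ii). $\square$

We can now bound the size of a step.

**Lemma 4.2.** *Let $(x,y)\in\mathcal N(K,\nu)$ and $\theta\in[0,\bar\theta]$. Then*
$$\sqrt p\,\|r^0\|\le\frac18,\qquad \|[E]^\pm\|_1\le\frac K{100},\qquad \omega\le\frac1{10K}.$$
*In particular, the full-Newton step is strictly feasible.*

*Proof.* Lemma 4.1, (7) and (6) give
$$p\|r^0\|^2\le\frac{\|[z]^+\|_1+K^2\|[z]^-\|_1}{p}\le\frac{0.06K^3}{p}\le\frac1{64}.$$
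By (8), it follows that $\sqrt p\,\|r\|\le\frac18+\frac1{10}\sqrt K\le0.19\sqrt K$. Inserting this in (11) proves the second bound. Finally,
$$\omega\le\frac{\|r\|+\|Cr\|}{2}\le0.2\sqrt{K/p}\le\frac1{10K}. \qquad\square$$

The following lemma shows that the algorithm is well defined.

**Lemma 4.3.** *Let $(x,y)\in\mathcal N(K,\nu)$. Then the value $\theta$ in Algorithm 3.1 exists, and $(x_+,y_+)\in\mathcal N(K,\nu_+)$. If $\theta<\bar\theta$, then some component of $z_+$ equals $-\ell$.*

*Proof.* The test in the algorithm reads $z_+\ge-\ell e$. For $\theta=0$ we have $\lambda=1$ and $r=r^0$, so Lemmas 4.1 and 4.2 and (11) give $z_+\ge E\ge-\frac{0.27}{64}e$. Hence the values of $\theta$ that pass the test form a nonempty compact set. If its maximum is below $\bar\theta$, then by continuity one of the inequalities is tight there.

It remains to check the other three conditions in (7). Since $\mu\le\nu$, formula (4) gives $|r|\le(K/p)e$. By Lemma 4.1 and (11),
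$$z_+\le\left(K-\frac12+\frac{0.27K^2}{p}\right)e\le Ke .$$
Lemmas 4.1 and 4.2 also yield
$$\|[z_+]^-\|_1\le\frac1{10}\cdot\frac K{50}+\frac K{100}\le\frac K{50}$$
and
$$\|[z_+]^+\|_1\le\left(1-\frac1{2K}\right)\frac{K^3}{25}+(K-1)\frac K{50}+\frac K{100}\le\frac{K^3}{25}. \qquad\square$$

The vector $g:=Ce$ measures how strongly each index reacts to a barrier update. By (9), $\|g\|\le1.05\sqrt n$. Next we show that $g$ changes slowly.

**Lemma 4.4.** *Each iteration satisfies $\|g_+-g\|\le\sqrt n/(3K)$.*

*Proof.* Solve (2) at $(x,y)$ with right-hand side $e$. Relative to $(x,y)$, the solution has components $\alpha=(e+g)/2$ and $\beta=(e-g)/2$. Let $\xi,\eta$ belong to the step actually taken. Relative to $(x_+,y_+)$, the same solution has components $\alpha-a$ and $\beta-b$, where
$$a=\frac{\alpha\xi}{e+\xi},\qquad b=\frac{\beta\eta}{e+\eta}.$$
Therefore $C_+(e-a-b)=g-a+b$, that is,
$$g_+-g=C_+(a+b)-(a-b).$$
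The vector $|\alpha|+|\beta|=\max\{e,|g|\}$ has norm at most $\sqrt{n+\|g\|^2}\le1.45\sqrt n$. Also $\|C_+\|\le1.05$, by Lemma 4.3 and (9). Using Lemma 4.2, we conclude that
$$\|g_+-g\|\le2.05\,\big\||a|+|b|\big\|\le2.05\cdot1.45\sqrt n\,\frac{\omega}{1-\omega}\le\frac{\sqrt n}{3K}. \qquad\square$$

Call an iteration *blocked* if it uses $\theta<\bar\theta$. The next lemma is the main step of the analysis.

**Lemma 4.5.** *Let $T=\lceil K/8\rceil$. Any window of at most $T$ consecutive iterations contains at most $T/4$ blocked ones.*

*Proof.* Let iteration $k$ lead from $z^k$ to $z^{k+1}$. By Lemma 4.3, we may label each blocked iteration $k$ with an index $i$ such that $z_i^{k+1}=-\ell$. We count the distinct labels and the repetitions separately.

*Distinct labels.* Let $G$ be the componentwise maximum of $|g^k|$ over the window. It is bounded by the first of the vectors $|g^k|$ plus the sum of the absolute increments. Hence Lemma 4.4 gives
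$$\|G\|\le1.05\sqrt n+(T-1)\frac{\sqrt n}{3K}\le1.1\sqrt n .$$
Consider an iteration with label $i$. By Lemma 4.1, $z_i+\lambda\varphi(t_i)\ge-0.1\ell$, so (10) forces $E_i\le-0.9\ell\le-0.6$. Then (11) gives $\sqrt p\,|(Cr)_i|\ge1.4$. On the other hand,
$$Cr=(1-p\theta)Cr^0-\theta g,\qquad \sqrt p\,\|Cr^0\|\le\frac{1.05}8\le0.14 .$$
Thus every label satisfies $\sqrt p\,\bar\theta\,G_i\ge1.1$. The number of distinct labels is therefore at most
$$\frac{p\bar\theta^2\|G\|^2}{1.1^2}\le pn\bar\theta^2\le\frac K{100}\le0.08\,T .$$

*Repetitions.* Let $k<k'$ be successive occurrences of the label $i$ in the window. Then $z_i^{k+1}=z_i^{k'+1}=-\ell$. At the start of iteration $k+1$ we have $t_i^{-p}=K$, so in that iteration
$$\lambda\varphi(t_i)=\lambda t_i(K-1)\ge0.9\cdot0.97\cdot\frac K2\ge0.436K .$$
This is the overshoot. There are fewer than $K/8$ further iterations up to $k'$, and in each of them $\lambda\varphi(t_i)\ge-t_i\ge-17/16$. Summing (10) over the iterations $k+1,\dots,k'$, we get
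$$\sum_{j=k+1}^{k'}[E_i^j]^-\ge0.436K-\frac{17}{128}K\ge0.3K .$$
Different repetitions involve disjoint sets of pairs $(i,j)$. By Lemma 4.2, the sum of $[E_i^j]^-$ over all indices $i$ and all iterations $j$ of the window is at most $TK/100$. So there are at most $T/30$ repetitions.

Since $0.08T+T/30\le T/4$, the lemma follows. $\square$

We now arrive at the iteration bound.

**Theorem 4.1.** *Let $2\le K\le q^{1/3}/2$, $(x^0,y^0)\in\mathcal N(K,\nu_0)$ and $0<\epsilon\le n\nu_0$. Then Algorithm 3.1 generates a run of width $K$ and reaches $x^Ty\le\epsilon$ after at most*
$$\left\lceil10\max\left\{\sqrt{\frac{2nq}{K}},\ q\right\}\log\frac{2n\nu_0}{\epsilon}\right\rceil$$
*iterations. For $q\ge64$ and $K=q^{1/3}/2$, this is $\mathcal O\big((q^{1/3}\sqrt n+q)\log\frac{2n\nu_0}{\epsilon}\big)$.*

*Proof.* By Lemma 4.3, every iterate satisfies $\psi(xy/\nu)\ge e/K$. Since $\mu\le\nu$, the run has width $K$.

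By Lemma 4.5, at most $(k+T)/4$ of the first $k$ iterations are blocked. Hence at least $k/2-T/4$ of them use $\theta=\bar\theta$, and the others do not increase $\nu$. As $\bar\theta T\le1$, (9) gives
$$(x^k)^Ty^k\le\frac{17}{16}\,n\nu_0\exp\left(\frac14-\frac{k\bar\theta}2\right)\le2n\nu_0\exp\left(-\frac{k\bar\theta}2\right).$$
The result follows from $2/\bar\theta=10\max\{\sqrt{2nq/K},\,q\}$. $\square$

## 5. SHARPNESS OF THE ITERATION BOUND

We consider two test problems. The first limits every choice of barrier parameters of a given width. The second limits constant updates.

### 5.1. A lower bound for arbitrary barrier updates

In this subsection we replace (6) by
$$2\le K\le\frac q6,\qquad q\le\frac{\sqrt n}{200\log n}. \tag{12}$$
These conditions imply $n>2\cdot10^6$.

**Problem 1.** Put
$$J=\lfloor n/8\rfloor,\qquad m=n-4J\ge n/2,\qquad b=\sqrt m\ge1000,$$
and let $a_j=\exp(j/b)$ for $j=-J,\dots,J-1$. Write $x=(u,\alpha,\beta)$ and $y=(\bar u,\bar\alpha,\bar\beta)$, with blocks of sizes $m$, $2J$ and $2J$. With $s:=e^Tu/m$, define $y=Mx+h$ by
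$$\bar u_i=u_i+\frac1b\sum_ja_j\alpha_j,\qquad \bar\alpha_j=\beta_j+ba_j(a_j-s),\qquad \bar\beta_j=1-\alpha_j. \tag{13}$$
Since $b/m=1/b$, we have $x^TMx=\|u\|^2$, so the problem is monotone. Taking $u=e$, $\alpha=e/2$ and $\beta$ large gives a strictly feasible pair.

The problem is invariant under permutations of the first block. By the uniqueness of centers and of Newton directions, every iterate of a run that starts at a center has
$$u=se,\qquad \bar u=\bar se,\qquad \bar s\ge s>0,$$
and every direction has $\Delta u=\Delta s\,e$ and $\Delta\bar u=\Delta\bar s\,e$. We put $W:=s\bar s$.

The next lemma shows that a small relative change in $s$ forces a much larger relative change in some other variable.

**Lemma 5.1.** *If such an iterate satisfies $w\le2We$, then $\bar s\le3s$. If in addition $|\log s|\le J/b$, then every Newton direction at this iterate satisfies*
$$\frac{|\Delta s|}{s}\le\frac{50\,\omega}{b},\qquad \frac{|\Delta s|}{s}+\frac{|\Delta\bar s|}{\bar s}\le\frac{30\,\omega\log b}{b}. \tag{14}$$

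*Proof.* Put $\sigma_j=\alpha_j$ if $a_j>s$, and $\sigma_j=\bar\beta_j$ otherwise. Then $0<\sigma_j<1$. By (13), the variable complementary to $\sigma_j$ is at least $ba_j|a_j-s|$. Thus
$$\sigma_j\,ba_j|a_j-s|\le2s\bar s. \tag{15}$$
For every $c>0$ we also have $\sum_{a_j\le c}a_j\le(b+1)c$. We estimate $\Sigma:=b^{-1}\sum_ja_j\sigma_j$ by dividing the indices into three groups.

- At most two indices satisfy $|\log(a_j/s)|<1/b$. They contribute at most $4s/b$.
- The indices with $a_j\le s/b$ contribute at most $2s/b$.
- Number the remaining indices by $d=1,2,\dots$ on each side of $s$, moving away from $s$. Then $|\log(a_j/s)|\ge d/b$. Hence $s/|a_j-s|$ is at most $b/d$ above $s$, and at most $1+b/d$ below $s$. There are at most $b\log b$ such indices below $s$, and at most $b^2$ on either side. So the sum of these ratios is at most $b\log b+2b(1+2\log b)\le6b\log b$. By (15), this group contributes at most $12\bar s(\log b)/b$.

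Since $b\ge1000$, we obtain $\Sigma\le13\bar s(\log b)/b\le\bar s/8$. Now
$$\bar s\le s+\frac1b\sum_{a_j\le s}a_j+\Sigma\le\left(2+\frac1b\right)s+\frac{\bar s}8,$$
which gives $\bar s\le3s$.

Suppose next that $|\log s|\le J/b$, and choose $j$ with $a_j\le s\le a_j\exp(1/b)$. Then $a_j\ge s/2$ and $|\bar\alpha_j-\beta_j|\le s^2$. One of $\alpha_j,\bar\beta_j$ is at least $1/2$, so $\min\{\bar\alpha_j,\beta_j\}\le4W\le12s^2$. Consequently,
$$ba_j|\Delta s|=|\Delta\beta_j-\Delta\bar\alpha_j|\le\omega(\beta_j+\bar\alpha_j)\le25\,\omega s^2 .$$
This proves the first inequality in (14).

For every $j$ we have $|\Delta\alpha_j|=|\Delta\bar\beta_j|\le\omega\sigma_j$, whence $|\Delta\bar s|\le|\Delta s|+\omega\Sigma$. The left side of the second inequality is therefore at most $(100+13\log b)\,\omega/b\le30\,\omega(\log b)/b$. $\square$

**Theorem 5.1.** *Assume (12), and let $4\le L\le\sqrt n/5$. Every run of width $K$ for Problem 1 that starts at the $1$-center and ends with $x^Ty\le n\exp(-L)$ has at least*
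$$\frac L{4800}\sqrt{\frac{nq}{K}}$$
*steps.*

*Proof.* Put $\kappa=K/p\le1/3$ and $R=(L-\log2)/2$. Then $R\le\sqrt n/10\le J/b$.

At the start $W=1$, so Lemma 5.1 gives $-0.55\le\log s_0\le0$. At the end $ms^2\le n\exp(-L)$, so $\log s\le-R$. Let $k^*\ge1$ be the first index with $|\log s_{k^*}|\ge R$. It suffices to bound $k^*$ from below.

Put $\zeta^k=p\log(w^k/W_k)$. We first claim that
$$-Ke\le\zeta^k\le2Ke\qquad\text{for }k<k^*. \tag{16}$$
We prove the upper bound by induction, starting from $\zeta^0=0$, and obtain the lower bound along the way.

Suppose that the upper bound holds at some $k<k^*$, and drop the index $k$. Then $w\le\exp(2/3)We\le2We$, so (14) applies. The width condition gives $|r|\le\kappa e$. Strict feasibility of the next iterate gives $\xi,\eta>-e$. Since $\xi+\eta=r$, we get $\omega\le2$. Hence (14) and (12) yield
$$\frac{|\Delta s|}{s}+\frac{|\Delta\bar s|}{\bar s}\le\frac{60\log b}{b}\le\frac{43\log n}{\sqrt n}\le\frac1{8p}.$$
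Applying (4) and (5) to the first block, we find
$$\left|(\mu/W)^p-1\right|\le\frac18,\qquad \left|p\log(W_+/W)\right|\le\frac14. \tag{17}$$
Since $(\mu/w_i)^p=(\mu/W)^p\exp(-\zeta_i)$ is at most $K$, we obtain $\zeta_i\ge-\log(8K/7)\ge-K$. This is the lower bound in (16).

Next, $(1+\xi_i)(1+\eta_i)\le\exp(r_i)$. Together with (17), this gives
$$(\zeta_+)_i\le\zeta_i+(\mu/w_i)^p-\frac34 .$$
If $\zeta_i\ge1$, then $(\mu/w_i)^p\le\frac98\exp(-1)<\frac34$, so $\zeta_i$ does not increase. If $\zeta_i<1$, then $(\zeta_+)_i\le K+\frac14\le2K$. This proves (16).

Now let $k\le k^*-2$. By (16) and (17),
$$\frac{w_i^{k+1}}{w_i^k}\ge\exp\left(-\frac{3K+1/4}{p}\right)\ge1-4\kappa .$$
Then (5) gives $\xi\eta\ge-5\kappa e$, and (3) gives $(Cr)^2\le21\kappa e$. Hence $\omega\le3\sqrt\kappa$. By (14), such a step changes $\log s$ by at most $300\sqrt\kappa/b$. The remaining step, with $k=k^*-1$, has $\omega\le2$ and changes $\log s$ by at most $200/b\le L/8$. Therefore
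$$\frac L4\le R-0.55\le\frac{300\sqrt\kappa}{b}\,k^*+\frac L8 .$$
Since $b/\sqrt\kappa\ge\frac12\sqrt{nq/K}$, the theorem follows. $\square$

Combining the two theorems determines the worst-case complexity.

**Corollary 5.1.** *Let $2\le K\le q^{1/3}/2$, $q\le\sqrt n/(200\log n)$ and $4\le L\le\sqrt n/5$. Consider the shortest run of width $K$ that starts at a given center and reduces the gap by the factor $\exp(-L)$. Its worst-case length, over all monotone LCPs of size $n$ and all their centers, is*
$$\Theta\left(\sqrt{nq/K}\,L\right).$$

*Proof.* The assumptions imply (12) and $qK\le2n$. Apply Theorems 4.1 and 5.1. $\square$

### 5.2. A comparison with constant barrier updates

**Problem 2.** Let $M_{1i}=-M_{i1}=(n-1)^{-1/2}$ for $i\ge2$, let all other entries of $M$ vanish, and put $h=e-Me$. The $1$-center is $(e,e)$.

**Proposition 5.1.** *Let $q\ge4$, $K\ge1$, $L\ge1$ and $n\ge4q^2+2$. Suppose that a run of width $K$ for Problem 2 starts at $(e,e)$, uses $\mu_k=(1-\theta)^{k+1}$ with a constant $\theta\in(0,1)$, and reduces the gap by the factor $\exp(-L)$. Then its number of steps is at least*
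$$\frac L8\sqrt{\frac{p(n-2)}{2+\log K}} .$$

*Proof.* By Lemma 3.1, the run has at least two steps. In the first one, $r=-\rho e$ with
$$\rho=\frac{1-(1-\theta)^p}{p}\ge\frac12\min\left\{\theta,\frac1p\right\}.$$
Solving (2) gives $\xi_1=\rho(\sqrt{n-1}-1)/2$ and $\eta_1=-\rho(\sqrt{n-1}+1)/2$. So after this step
$$w_1=1-\rho-\frac{(n-2)\rho^2}4 .$$
This is negative if $\theta\ge1/p$. Hence $\theta<1/p\le1/2$.

The width condition at the second step requires $w_1\ge(1-\theta)^2K^{-1/p}\ge1-(2+\log K)/p$. It follows that $(n-2)\theta^2\le16(2+\log K)/p$. Finally, Lemma 3.1 shows that the number of steps is at least $-L/\log(1-\theta)\ge L/(2\theta)$. $\square$

## 6. AN OPTIMAL UPDATE FOR VERY LARGE EXPONENTS

When $q$ is somewhat larger than $\sqrt n$, the barrier parameter can follow the smallest products instead of the typical ones. This removes the term $q^{1/3}\sqrt n$ from the bound. In this section we put $\gamma:=\log_2(2n)\ge2$ and assume
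$$p\ge20\sqrt{n\gamma}.$$
Then $p\ge40$, and $\kappa:=20n/p^2$ satisfies $\kappa\le1/(20\gamma)\le1/40$.

At every iterate we take the full-Newton step with
$$\mu=\left(\frac{p\kappa}{e^Tw^{-p}}\right)^{1/p}. \tag{18}$$
By (4), this means
$$r=\kappa\pi-\frac ep,\qquad \pi:=\frac{w^{-p}}{e^Tw^{-p}} .$$
We now normalize the products by their mean, and write
$$t:=\frac{nw}{x^Ty},\qquad \tau:=\min_i t_i\le1,\qquad \Phi:=e^Tt^{-\gamma}.$$

The first lemma says that the probability vector $\pi$ concentrates near the smallest product.

**Lemma 6.1.** *We have $\pi^Tt\le1.11\,\tau$ and $\pi^Tt^{-\gamma}\ge0.9\,\tau^{-\gamma}$.*

*Proof.* For $c>0$, put $A_c=\sum_i(\tau/t_i)^c\ge1$. If $c<c'$, Hölder's inequality gives $A_c\le n^{1-c/c'}A_{c'}^{c/c'}\le n^{1-c/c'}A_{c'}$. Therefore
$$\pi^Tt=\tau\frac{A_{p-1}}{A_p}\le n^{1/p}\tau,\qquad \pi^Tt^{-\gamma}=\tau^{-\gamma}\frac{A_{p+\gamma}}{A_p}\ge n^{-\gamma/p}\tau^{-\gamma}.$$
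Since $\gamma(\log n)^2/n\le2(\log2)^2\gamma^32^{-\gamma}<4$, we have $\gamma(\log n)/p\le0.1$. Both claims follow. $\square$

The next lemma shows that the potential $\Phi$ stays bounded while the gap decreases.

**Lemma 6.2.** *If $\Phi\le4^\gamma$, then the step given by (18) is strictly feasible, $\Phi_+\le4^\gamma$, and*
$$x_+^Ty_+\le\left(1-\frac1{p+55}\right)x^Ty .$$

*Proof.* The hypothesis gives $\tau\ge1/4$. By Lemma 6.1,
$$t^Tr^2\le\kappa^2\,\pi^Tt+\frac n{p^2}\le0.08\kappa .$$
By (3), both $\|r\|^2$ and $\|Cr\|^2$ are at most $0.32\kappa<1$. So the step is strictly feasible, and $d:=[\xi\eta]^-$ satisfies $\|d\|_1\le0.08\kappa$. Moreover, the number $\sigma:=\kappa\,\pi^Tt+t^T(\xi\eta)$ satisfies
$$0\le\sigma\le(1.11\tau+0.02)\kappa .$$
From (5) and $p\ge40$ we get
$$\frac{x_+^Ty_+}{x^Ty}=1-\frac1p+\frac\sigma n\le1-\frac1p+\frac{23}{p^2}\le1-\frac1{p+55}.$$

It remains to bound $\Phi_+$. Put $c=p/(p-1)$ and $\delta=\gamma c\kappa\le0.052$. By (5),
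$$t_+\ge\frac{t\,(e+c\kappa\pi-cd)}{1+c\sigma/n}.$$
For $|a|\le c\kappa$ we have $(\gamma+1)|a|\le0.078$, so $(1+a)^{-\gamma-1}\in[0.9,1.1]$. Two applications of the mean value theorem give
$$(1+c\kappa\pi_i-cd_i)^{-\gamma}\le1-0.9\,\delta\pi_i+1.1\,\gamma c\,d_i .$$
Multiply by $t_i^{-\gamma}$ and sum over $i$. By Lemma 6.1 and $\tau^{-\gamma}\ge\Phi/n$, the result is at most
$$\Phi-(0.81-0.088)\,\delta\tau^{-\gamma}\le\Phi\left(1-\frac{0.7\,\delta}n\right).$$
Consequently,
$$\Phi_+\le\Phi\exp\left(\frac\delta n\,(1.11\tau-0.68)\right).$$
If $\tau\le1/2$, then $\Phi_+\le\Phi$. If $\tau>1/2$, then $\Phi\le n2^\gamma=4^\gamma/2$ and the exponential is less than $2$. In both cases $\Phi_+\le4^\gamma$. $\square$

**Theorem 6.1.** *Let $q\ge40\sqrt{n\log_2(2n)}$ and $L>0$. Let $(x^0,y^0)$ be strictly feasible, with $\min_i x_i^0y_i^0\ge(x^0)^Ty^0/(2n)$. Then the rule (18) generates a run of width $40n/q$ that reduces the gap by the factor $\exp(-L)$ within*
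$$\left\lceil\left(\frac q2+55\right)L\right\rceil$$
*steps. No run from $(x^0,y^0)$, of any width, does so in fewer than $(q/2-1)L$ steps.*

*Proof.* Initially $\Phi\le n2^\gamma\le4^\gamma$, so Lemma 6.2 applies at every step and gives the upper bound. The width follows from $(\mu/w_i)^p=p\kappa\pi_i\le40n/q$. The last claim is Lemma 3.1. $\square$

## 7. CONCLUSION AND REMARKS

We have studied the cost of the exponent in the AET $\psi(t)=t^{q/2}$ when all steps are full and the barrier parameter is chosen adaptively. In the range of Corollary 5.1, runs of width $K$ have worst-case complexity $\Theta(\sqrt{nq/K}\,L)$. The factor due to the exponent can thus be brought down to $q^{1/3}$, whereas a constant update of the same width costs a factor of order at least $\sqrt{q/\log q}$. For $q\ge40\sqrt{n\log_2(2n)}$, the least number of steps from a center is $(q/2+\mathcal O(1))L$ on every problem, for $L\ge4$.

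The results are asymptotic in $q$. The constants have not been optimized, and we report no numerical experiments.

Two questions remain open. First, Theorem 5.1 holds for widths up to $q/6$, but our matching algorithm stops at $K=q^{1/3}/2$. Beyond this order, our estimates no longer keep $g$ stable for as long as an overshoot lasts. We do not know whether wider runs can improve on the factor $q^{1/3}$. Second, the exact complexity is not determined for exponents between the orders $\sqrt n/\log n$ and $\sqrt{n\log n}$.
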